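# On Plug-in Limit Theorems without Equicontinuity and Difference-Based Variance Estimation in Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single-index model the error variance can be estimated by sorting the responses along an estimated index and differencing them. When the index comes from the same data the usual theory fails, because the statistic is not stochastically equicontinuous in the index. We prove a general theorem that removes the need for equicontinuity. For a class of estimators that includes smooth Z-estimators and a kernel index estimator, the limit law of a statistic at the estimated parameter is determined by its limit laws at deterministic parameter values, taken one at a time. The statistic need only be measurable in the parameter and insensitive to the replacement of a small multiple of $\sqrt n$ observations. It follows that difference-based variance estimators with a same-sample index have the same normal limit as with the true index. It also follows that, for these estimators, the empirical process at an estimated parameter needs no entropy condition, and Le Cam's one-step estimator is efficient in every regular model without discretization.

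## 1 Introduction

Suppose the i.i.d. pairs $(X_i,Y_i)$ follow the single-index model (SIM)

$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=g(\theta'x),\qquad i=1,\cdots,n, \tag{1.1}$$

where $g$ is unknown, $\theta\in\mathbb R^p$ is an unknown unit vector with $\theta_1>0$, and the errors have variance $\sigma^2$. Were $\theta$ known, one could sort the responses by $\theta'X_i$ and estimate $\sigma^2$ by $\sum(Y_{(i+1)}-Y_{(i)})^2/(2n)$ or a higher order analog (Rice 1984, Hall, Kay and Titterington 1990). Kulasekera and Lin (2006) asked whether $\sigma^2$ can be estimated as well when $\theta$ is unknown, and obtained normal limits for two kernel estimators. They also considered sorting by $\hat\theta'X_i$, but set this aside as hard to analyze unless $\hat\theta$ comes from outside the sample.

The difficulty is one of scale. Neighboring index values are about $1/n$ apart, while the error of $\hat\theta$ is of order $n^{-1/2}$. Almost no pair of neighbors under $\theta$ remains a pair of neighbors under $\hat\theta$, and on the $n^{-1/2}$ scale the statistic has a component that behaves like white noise in the index. Even a single observation moves $\hat\theta$ by as much as the distance between neighbors.

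This is an instance of a general problem. One knows the limit law of a statistic $T_n(t)$ along deterministic sequences $t=\beta+u/\sqrt n$ and wants the limit law of $T_n(\hat\beta)$. Three methods are standard. The first proves stochastic equicontinuity in $t$, by smoothness or entropy bounds (Pierce 1982, Randles 1982, van der Vaart 1998, Lemma 19.24). The second splits the sample (Schick 1986). The third rounds $\hat\beta$ to a grid of mesh proportional to $n^{-1/2}$ (Le Cam and Yang 2000, Section 6.3). Rounding underlies the general plug-in theorem of Andreou and Werker (2012), which is the closest result to ours, and its uses by Abadie and Imbens (2016) and He and Han (2023). The first method is unavailable in our problem, and the other two change the statistic.

Two further approaches leave the statistic unchanged. Chen, Syrgkanis and Austern (2022) replace entropy conditions by leave-one-out stability. They require the fitted summands to change very little when an observation is removed, so the summands must respond continuously to the estimate. Conditional limit theorems (e.g. Holst 1981) need no such continuity, but they concern special statistics conditioned on an exact sum.

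We show that for a broad class of estimators no regularity in $t$ is needed at all. The main condition on $\hat\beta$ is that replacing one observation changes it by the amount its influence function predicts, up to $o(1/n)$. Our key result is a coupling: *adding independent noise of size $\eta/\sqrt n$ to such an estimator is equivalent, in total variation, to replacing about $\eta\sqrt n$ of the observations*. The replacement barely changes the law of the sample. A statistic that is insensitive to it therefore behaves as if noise had been added to $\hat\beta$, and then pointwise convergence suffices. The coupling borrows the Lipschitz truncation method from the calculus of variations (Acerbi and Fusco 1984).

For the SIM this gives asymptotic normality of all fixed-order difference estimators with a same-sample index, under four moments and a Lipschitz link. The index may be the kernel estimator of Kulasekera and Lin (2006), under further smoothness and moment conditions. We also show that no ordinary expansion of $\hat\theta$ could give this result: moving $\hat\theta$ by slightly more than $1/n$ can destroy root-$n$ consistency of the variance estimator. Throughout, the data are i.i.d. and the dimension is fixed.

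Section 2 states the general theorem, the results for the SIM, and two applications outside the SIM. The technical proofs are collected in Section 3.

## 2 Main Results

### 2.1 A General Plug-in Theorem

Let $Z_1,Z_2,\cdots$ be i.i.d. with law $P$ on a Borel space, and let $Z_1^*,Z_2^*,\cdots$ be an independent copy. Write $\mathbf Z=(Z_1,\cdots,Z_n)$. For a set of indices $A$, let $\mathbf Z^A$ be the sample in which $Z_i$ is replaced by $Z_i^*$ for $i\in A$. Put $[k]=\{1,\cdots,\lfloor k\rfloor\}$. Total variation distance between laws, or between the laws of two random elements, is denoted by $d_{TV}$.

Let $\hat\beta=\hat\beta(\mathbf Z)$ estimate $\beta\in\mathbb R^d$, and put $G_n=\sqrt n(\hat\beta-\beta)$. Let $T_n(\mathbf Z,t)$, $t\in\mathbb R^d$, take values in a fixed Euclidean space. All statistics are assumed jointly measurable and symmetric in the observations.

#### 2.1.1 Assumptions and Main Theorem

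The first two assumptions concern the estimator.

(A1) There are a function $\psi$ with mean zero and finite nonsingular covariance $\Sigma$, a number $q>1$, and a symmetric function $R_n(\mathbf Z)=o_p(\sqrt n)$ such that

$$P\Big(n(\hat\beta-\beta)=\sum_{i=1}^n\psi(Z_i)+R_n(\mathbf Z)\Big)\to1,\qquad E\|R_n(\mathbf Z^{[1]})-R_n(\mathbf Z)\|^q\to0.$$

(A2) Let $\nu_{n\ell}$ be the conditional law of $n\hat\beta$ given $Z_{\ell+1},\cdots,Z_n$, and let $\nu_{n\ell}^v$ be its translate by $v$. For every $v\in\mathbb R^d$,

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}E\,d_{TV}(\nu_{n\ell},\nu_{n\ell}^v)=0.$$

The other three concern the statistic.

(A3) For every fixed $\ell$, $T_n(\mathbf Z^{[\ell]},\hat\beta(\mathbf Z))-T_n(\mathbf Z,\hat\beta(\mathbf Z))=o_p(1)$.

(A4) For all $\gamma>0$ and $H<\infty$ there is $\eta>0$ such that, for each fixed $u$ with $\|u\|\le H$ and $t_n=\beta+u/\sqrt n$,

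$$P\Big(\max_{A\subset[\eta\sqrt n]}\|T_n(\mathbf Z^A,t_n)-T_n(\mathbf Z,t_n)\|>\gamma\Big)\to0.$$

(A5) There is a random continuous function $\Gamma$, defined jointly with $G\sim N(0,\Sigma)$, such that for almost every fixed $u$,

$$\big(T_n(\mathbf Z,\beta+u/\sqrt n),\,G_n\big)\xrightarrow{\mathcal D}(\Gamma(u),G).$$

**Theorem 2.1.** *Let (A1) and (A2) hold.*

(i) *The law of $(Z_1,G_n)$ converges to $P\otimes N(0,\Sigma)$ in total variation.*

(ii) *For every statistic satisfying (A3)–(A5),*

$$\big(T_n(\mathbf Z,\hat\beta),\,G_n\big)\xrightarrow{\mathcal D}(\Gamma(G),G).$$

The proof is given in Section 3.2.

**Remark 2.2.** No assumption compares $T_n$ at two values of $t$. In particular (A5) concerns one $u$ at a time, and the joint limit at two values need not be that of $\Gamma$. If changing one observation changes $T_n(\cdot,t)$ by at most $C/\sqrt n$ for every $t$, then (A3) and (A4) hold automatically. This is the case for normalized bounded U-statistics, and for $\sqrt n$ times the coefficient of Chatterjee (2021) between $t'X$ and a continuous $Y$.

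None of (A2)–(A4) can be dropped. For (A2), take a mean of Bernoulli variables and $T_n=I(t\text{ is rational})$. For (A3), take a mean of normal variables and $T_n=I(t=\hat\beta)$. For (A4), take the same mean and $T_n=(1-n^{3/4}|t-\hat\beta|)_+$. In each case the remaining assumptions hold with $\Gamma=0$, while $T_n(\mathbf Z,\hat\beta)=1$.

#### 2.1.2 Smooth Z-Estimators

Suppose $Z=(V,W)$, where the Euclidean vector $V$ has a conditional Lebesgue density given $W$. One continuous coordinate is enough, and $W$ is arbitrary. We write $\nabla$ for differentiation in $t$.

**Proposition 2.3.** *Let $\varphi(v,w,t)\in\mathbb R^d$ be twice continuously differentiable in $(v,t)$, with $E\varphi(Z,\beta)=0$ and $E\nabla\varphi(Z,\beta)$ nonsingular. Suppose that $\varphi(Z,\beta)$, $\nabla\varphi(Z,\beta)$ and the supremum of $\|\nabla^2\varphi(Z,t)\|$ over a neighborhood of $\beta$ are square integrable. Suppose also that no $e\ne0$ satisfies $e'\partial_v\varphi(Z,\beta)=0$ a.s. If $\hat\beta$ is consistent and solves $\sum_i\varphi(Z_i,t)=0$ with probability tending to one, then (A1) and (A2) hold.*

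This follows from Lemma 3.5, which also covers estimating equations involving a bandwidth.

### 2.2 Difference-Based Estimator

Return to model (1.1) with $p\ge2$ and $Z_i=(X_i,Y_i)$. Fix $d_0,\cdots,d_r$ with $\sum d_k=0$ and $\sum d_k^2=1$, and put

$$c_k=\sum_{j=0}^{r-k}d_jd_{j+k},\qquad \kappa=4\sum_{k=1}^rc_k^2.$$

Since $\sum_{k=1}^rc_k=-1/2$, we have $\kappa>0$. For a unit vector $\alpha$, sort the observations by $\alpha'X_i$, breaking ties lexicographically in $(X_i,Y_i)$. Define

$$\hat\sigma^2(\alpha)=\frac1{n-r}\sum_{i=1}^{n-r}\Big(\sum_{k=0}^rd_kY_{(i+k)}\Big)^2,\qquad M_n(\alpha)=\frac1{2n}\sum_{i=1}^{n-1}(Y_{(i+1)}-Y_{(i)})^4.$$

We use the following conditions.

(B1) $X$ has a density, $E\|X\|^4<\infty$, and $g$ is Lipschitz. The errors satisfy $E(\epsilon|X)=0$, $E(\epsilon^2|X)=\sigma^2>0$ and $E(\epsilon^4|X)\le C$.

(B2) $\hat\theta=a(\hat\beta)$, where $\hat\beta$ satisfies (A1) and (A2), and $a$ is a measurable map into the unit sphere that is Lipschitz near $\beta$, with $a(\beta)=\theta$.

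**Theorem 2.4.** *Under (B1) and (B2),*

$$\sqrt n\big(\hat\sigma^2(\hat\theta)-\sigma^2\big)\xrightarrow{\mathcal D}N(0,\tau^2),\qquad \tau^2=\mathrm{Var}(\epsilon^2)+\kappa\sigma^4.$$

*Moreover, $M_n(\hat\theta)+(\kappa-4)\hat\sigma^4(\hat\theta)$ is consistent for $\tau^2$.*

This is the limit for a known index. First differences give $\kappa=1$, and the optimal sequences of Hall et al. (1990) give $\kappa=1/r$.

For example, suppose $X$ is normal, $\mathrm{Cov}(g(\theta'X),\theta'X)\neq0$, and $\epsilon$ has a conditional density. The population least squares slope is then a nonzero multiple of $\theta$ (Li and Duan 1989), and Proposition 2.3 applies with $V=Y$. One linear regression and one sort give a confidence interval for $\sigma^2$ with no bandwidth.

For other designs, let $\tilde\theta$ minimize

$$b(\alpha)=\frac{\sum_{i\ne j}(Y_i-Y_j)^2K\big(\alpha'(X_i-X_j)/h\big)\,\omega(X_i)\omega(X_j)}{2\sum_{i\ne j}K\big(\alpha'(X_i-X_j)/h\big)\,\omega(X_i)\omega(X_j)}$$

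over unit vectors with $\alpha_1\ge0$. When $\omega=1$ on the support of $X$, this is the index estimator of Kulasekera and Lin (2006). Let $f$ denote the density of $X$.

(B3) The weight $\omega\ge0$ is bounded with compact support. The functions $\omega f$ and $g$ are four times continuously differentiable on $\mathbb R^p$ and $\mathbb R$, and $g^{(1)}(\theta'x)\ne0$ at some $x$ with $\omega(x)f(x)>0$. Given $X$, the error has a density and bounded moments of each order. The kernel $K$ is a symmetric, compactly supported, four times continuously differentiable density, and $h=n^{-a_0}$ with $\frac14<a_0<\frac13$.

**Theorem 2.5.** *Under (B1) and (B3), $\tilde\theta$ satisfies (B2). Hence Theorem 2.4 applies to $\hat\sigma^2(\tilde\theta)$.*

Both estimators of Kulasekera and Lin (2006) are minima over $\alpha$. The next result shows that $\hat\sigma^2(\alpha)$ must not be minimized, even very locally.

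**Theorem 2.6.** *Let (B1) and (B2) hold, and let $X$ have bounded support and bounded density. For every sequence $\lambda_n\to\infty$,*

$$\sqrt n\Big(\min_{\|\alpha-\hat\theta\|\le\lambda_n/n}\hat\sigma^2(\alpha)-\sigma^2\Big)\xrightarrow{P}-\infty.$$

**Remark 2.7.** When $\lambda_n=o(\sqrt n)$, a minimizer in Theorem 2.6 is asymptotically equivalent to $\hat\theta$. Thus asymptotic linearity cannot replace (A1) and (A2) in Theorem 2.1. Nor can any expansion of the estimator whose error term is allowed to be of larger order than $1/n$.

### 2.3 Applications

Write $\mathbb G_nf=n^{-1/2}\sum_i\{f(Z_i)-\int f\,dP\}$. Our first application is Lemma 19.24 of van der Vaart (1998), for an estimated Euclidean parameter, with the Donsker assumption removed.

**Corollary 2.8.** *Let (A1) and (A2) hold. Let $f_t(z)$ be any jointly measurable family in $L_2(P)$ such that $f_t\to f_\beta$ in $L_2(P)$ as $t\to\beta$. Then*

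$$\mathbb G_n(f_{\hat\beta}-f_\beta)=o_p(1).$$

*Proof.* Take $T_n(\mathbf Z,t)=\mathbb G_n(f_t-f_\beta)$. Chebyshev's inequality gives (A5) with $\Gamma=0$. The maximum in (A4) has expectation at most $2\eta\int|f_{t_n}-f_\beta|\,dP\to0$.

The difference in (A3) is a signed sum of $2\ell$ terms $n^{-1/2}(f_{\hat\beta}-f_\beta)(Z)$, with $Z=Z_i$ or $Z_i^*$. By Theorem 2.1(i), in each term we may replace $(Z,G_n)$ by an independent pair $(Z,G)$. Conditionally on $G$, the term then tends to zero in probability. Theorem 2.1(ii) completes the proof. □

Next let $\{P_t\}$ be a regular parametric model on an open subset of $\mathbb R^d$. That is, the root density is continuously differentiable in $L_2$ and the information $\mathcal I(t)$ is nonsingular. Let $\dot l_t(z)$ be any jointly measurable version of the score. At this level of generality, the classical efficiency theorem for the one-step estimator requires a rounded initial value (van der Vaart 1998, Theorem 5.48).

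**Corollary 2.9.** *In any regular parametric model, if $\hat\beta$ satisfies (A1) and (A2) under $P=P_\beta$, then*

$$\hat\beta+\frac1n\sum_{i=1}^n\mathcal I(\hat\beta)^{-1}\dot l_{\hat\beta}(Z_i)=\beta+\frac1n\sum_{i=1}^n\mathcal I(\beta)^{-1}\dot l_\beta(Z_i)+o_p(n^{-1/2}).$$

*Proof.* Put $f_t=\mathcal I(t)^{-1}\dot l_t-\mathcal I(\beta)^{-1}\dot l_\beta$ and $T_n=\sqrt n(t-\beta)+n^{-1/2}\sum_if_t(Z_i)$, with $T_n=0$ outside the parameter set. Let $t_n=\beta+u/\sqrt n$. In a regular model $\mathcal I$ is continuous, $P_{t_n}^n$ and $P_\beta^n$ are mutually contiguous, and

$$n^{-1/2}\sum_i\{\dot l_{t_n}(Z_i)-\dot l_\beta(Z_i)\}=-\mathcal I(\beta)u+o_p(1)$$

(Bickel, Klaassen, Ritov and Wellner 1993, Section 2.1). This gives (A5) with $\Gamma=0$.

Under $P_{t_n}$ the second moment of $\|\dot l_{t_n}\|$ converges to $\mathrm{tr}\,\mathcal I(\beta)$. Chebyshev's inequality and contiguity show that $\sum_{i\le\eta\sqrt n}\|f_{t_n}(Z_i)\|\le C\eta\sqrt n$ with probability tending to one, where $C$ is free of $u$ and $\eta$. The same holds for the $Z_i^*$, so (A4) follows. Likewise $f_{t_n}(Z_1)=o_p(\sqrt n)$ for each $u$, and (A3) follows as in Corollary 2.8. □

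**Remark 2.10.** Asymptotic linearity is again insufficient. Let $n$ be odd, let $\hat\beta$ be the median of a normal sample, and let $f_t(z)=I(z=t)/|t-\beta|$ with $f_\beta=0$. Every $f_t$ vanishes in $L_2(P)$, yet $\mathbb G_nf_{\hat\beta}=1/|G_n|$.

## 3 Proofs

Section 3.1 contains three auxiliary lemmas. The coupling and the proof of Theorem 2.1 are in Section 3.2, and estimating equations are treated in Section 3.3. Sections 3.4 and 3.5 analyze $\hat\sigma^2(\alpha)$ and $b(\alpha)$. The letter $C$ denotes constants that may change from line to line.

### 3.1 Some General Results

**Lemma 3.1.** *Let $\xi$ be uniform on $Q=[0,N]^d$ and let $w:Q\to\mathbb R^d$ be Lipschitz with derivative $Dw$. For a constant $C$ depending only on $d$,*

$$d_{TV}(\xi+w(\xi),\xi)\le C\big(E\|Dw(\xi)\|+N^{-1}E\|w(\xi)\|\big)^{1/2}.$$

*Proof.* By scaling take $N=1$. Let $\lambda^2$ be the quantity in parentheses. We may assume that $\lambda$ is positive and small. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\|Dw\|I_Q$. The maximal inequality gives $\mathrm{Leb}(\mathcal M>\lambda)\le C\lambda$. Outside a null set of points of $Q$ we also have the standard bound

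$$\|w(x)-w(y)\|\le C\|x-y\|\{\mathcal M(x)+\mathcal M(y)\}$$

(Hajłasz 1996). Hence there is $Q_0\subset Q$, of measure at least $1-C\lambda$, on which $\|w\|\le\lambda$ and $w$ is $C\lambda$-Lipschitz.

On $Q_0$ the map $x\mapsto x+w(x)$ is injective, has a $(1-C\lambda)^{-1}$-Lipschitz inverse, and takes values in $[-\lambda,1+\lambda]^d$. For every Borel set $B$ it follows that

$$P(\xi+w(\xi)\in B)\le C\lambda+(1-C\lambda)^{-d}\{\mathrm{Leb}(B\cap Q)+C\lambda\}\le P(\xi\in B)+C\lambda.\qquad\square$$

The next lemma is a simple case of known results on image measures (Davydov, Lifshits and Smorodina 1998).

**Lemma 3.2.** *Let $\mu$ be an absolutely continuous law on $\mathbb R^k$, let $F:\mathbb R^k\to\mathbb R^d$ be $C^1$, and let $O$ be the set where $DF$ has rank $d$. Suppose that on every ball the measurable maps $F_n$ are eventually $C^1$ and converge to $F$ in $C^1$. Then the image of $\mu|_O$ under $F$ is absolutely continuous, and*

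$$\limsup_n d_{TV}(\mu F_n^{-1},\mu F^{-1})\le\mu(O^c).$$

*Proof.* Each point of $O$ lies in a ball on which $F$, completed by $k-d$ coordinate functions, is a diffeomorphism with nearly constant derivative. Up to an arbitrarily small error in total variation, $\mu|_O$ is a finite sum of measures with continuous densities supported inside such balls. For large $n$ the completed $F_n$ are also diffeomorphisms there. The image densities converge by the change of variables formula, and they converge in $L_1$ by Scheffé's lemma. Projecting onto the first $d$ coordinates gives both claims. □

**Lemma 3.3.** *Let (B1) hold. Let $(w_{ij})$ be a symmetric $n\times n$ matrix depending only on the covariates, with $|w_{ij}|\le C$ and at most $C$ nonzero entries in each row. Suppose $n^{-1}\sum_{i<j}w_{ij}^2\xrightarrow{P}\kappa_0$, a constant. If $\chi(Z)$ has mean zero and finite variance, then*

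$$n^{-1/2}\Big\{\sum_i\chi(Z_i)+\sum_{i<j}w_{ij}\epsilon_i\epsilon_j\Big\}\xrightarrow{\mathcal D}N(0,E\chi^2+\kappa_0\sigma^4).$$

*Proof.* Put $\bar\chi=E(\chi|X)$, $\chi_0=\chi-\bar\chi$, $\rho(X)=E(\chi_0\epsilon|X)$ and $e_j=\sum_{i<j}w_{ij}\epsilon_i$. Reveal the covariates one at a time, and then the errors one at a time. The sum is a martingale with $2n$ increments, first $\bar\chi(X_i)$ and then $\chi_0(Z_j)+\epsilon_je_j$. Its conditional variances add up to

$$nE\bar\chi^2+\sum_jE(\chi_0^2|X_j)+2\sum_j\rho(X_j)e_j+\sigma^2\sum_je_j^2.$$

Given the covariates, $\sum\rho(X_j)e_j$ has mean zero and variance at most $C\sum\rho^2(X_j)=O_p(n)$, while $\sum e_j^2$ has mean $\sigma^2\sum_{i<j}w_{ij}^2$ and variance $O(n)$. The display divided by $n$ therefore converges to the stated variance. Lindeberg's condition holds because $E\chi^2<\infty$ and $E(\epsilon_je_j)^4\le C$. The martingale central limit theorem applies. □

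### 3.2 The Coupling

**Lemma 3.4.** *Let (A1) and (A2) hold. There is a bounded parallelepiped $\Pi\subset\mathbb R^d$ of positive volume with the following property. For all $\eta\in(0,1]$ and $\delta>0$ there is an integer $\ell$ such that, for all large $n$, one can construct random sets $A\subset I\subset\{\ell+1,\cdots,n\}$ and a sample $\tilde{\mathbf Z}$ satisfying:*

(i) *$I$ is independent of $(\mathbf Z,\mathbf Z^*)$ and contains each $i>\ell$ independently, with probability at most $\eta/(2\sqrt n)$;*

(ii) *the law of $(\tilde{\mathbf Z},\mathbf Z^A)$ has a density $\Lambda$ with respect to the law of $(\mathbf Z,\mathbf Z^{[\ell]})$, and $E(\Lambda-1)^2\le\eta^2$;*

(iii) *if $\mathcal G=(\mathbf Z,\mathbf Z^*,I)$ and $U$ is uniform on $\Pi$ and independent of $\mathcal G$, then*

$$d_{TV}\Big(\big(\mathcal G,\hat\beta(\tilde{\mathbf Z})\big),\ \big(\mathcal G,\hat\beta(\mathbf Z)+\eta U/\sqrt n\big)\Big)\le\delta.$$

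*Proof.* The vectors $E[\psi(Z)I(Z\in B)]$ span $\mathbb R^d$ as $B$ varies, since $\Sigma$ is nonsingular. Choose $B_1,\cdots,B_d$ giving a basis. After a linear change of the parameter we may assume that this is the standard basis $e_1,\cdots,e_d$. In these coordinates let $\Pi=[0,1/(2d)]^d$.

We shall choose a number $L\ge1$, then a number $s>0$, then $\ell$, and finally let $n\to\infty$. The constants $C$ below do not depend on these choices. Let $N$ be the largest multiple of $L$ not exceeding $\eta\sqrt n/(2d)$, and let $Q=[0,N]^d$.

*Step 1: a family of perturbed samples.* Independently of each other and of the data, take $J_i$ uniform on $\{1,\cdots,d\}$ and $\tau_i$ uniform on $[0,n/d]$. For $x\in Q$ define

$$I=\{i>\ell:\tau_i\le N\},\qquad A(x)=\{i>\ell:\tau_i\le x_{J_i},\ Z_i^*\in B_{J_i}\},\qquad \mathbf Z(x)=\mathbf Z^{A(x)}.$$

Then (i) holds. For fixed $x$, the coordinates $Z_i(x)$ with $i>\ell$ are i.i.d. with $P$-density

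$$p_x(z)=1+\frac1n\sum_{j=1}^dx_j\{I(z\in B_j)-P(B_j)\}.$$

Since $|p_x-1|\le\eta/(2\sqrt n)$ and $Ep_x=1$, the likelihood ratio $\Lambda_x=\prod_{i>\ell}p_x(Z_i)$ satisfies

$$E(\Lambda_x-1)^2\le e^{\eta^2/4}-1\le\eta^2,\qquad E\Lambda_x^k\le C_k\quad(k\ge1). \tag{3.1}$$

The same bounds hold if one factor is omitted.

*Step 2: the estimator moves almost linearly in $x$.* On the grid $Q\cap L\mathbb Z^d$ define

$$w(x)=\sum_i\{\psi(Z_i(x))-\psi(Z_i)\}+R_n(\mathbf Z(x))-R_n(\mathbf Z)-x.$$

Then $w(0)=0$ a.s. Consider a grid edge from $x$ to $x+Le_j$. The increment of the sum over $i$ consists of $n-\ell$ i.i.d. terms, each with mean $(L/n)e_j$ and second moment at most $CL/n$. Its expected distance from $Le_j$ is thus at most $C\sqrt L+\ell L/n$.

Along this edge the sample changes one coordinate at a time. Given $J_i=j$ and $\tau_i=x_j+y$, the coordinates of $\mathbf Z(x+ye_j)$ other than the $i$th have the law described in Step 1. The pair $(Z_i,Z_i^*)$ is independent of them and has law $P\otimes P$. Also $P(J_i=j,\tau_i\in dy)=dy/n$. Summing the jumps, and using Hölder's inequality, (3.1) and (A1), we obtain

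$$E\|R_n(\mathbf Z(x+Le_j))-R_n(\mathbf Z(x))\|\le CL\big(E\|R_n(\mathbf Z^{[1]})-R_n(\mathbf Z)\|^q\big)^{1/q}\to0.$$

Therefore, for large $n$ and all grid edges,

$$E\|w(x+Le_j)-w(x)\|\le C\sqrt L. \tag{3.2}$$

Summing along a path from the origin gives $E\|w(x)\|\le CN/\sqrt L$ at every grid point.

Extend $w$ to $Q$ by multilinear interpolation in each cell. Its values are convex combinations of vertex values, and its partial derivatives are convex combinations of edge increments divided by $L$. The map $w$ is a function of $\mathcal H=(\mathbf Z,\mathbf Z^*,(J_i),(\tau_i))$. Let $\xi$ be uniform on $Q$ and independent of $\mathcal H$. Lemma 3.1 applied conditionally, together with (3.2) and Jensen's inequality, gives

$$d_{TV}\big((\mathcal H,\xi+w(\xi)),(\mathcal H,\xi)\big)\le CL^{-1/4}. \tag{3.3}$$

*Step 3: filling the gaps of the grid.* Let $\bar\xi$ be the lower corner of the cell containing $\xi$, and put $A=A(\bar\xi)$. By (3.2), the vector $D=\xi+w(\xi)-\bar\xi-w(\bar\xi)$ satisfies $E\|D\|\le CL$.

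Obtain $\tilde{\mathbf Z}$ from $\mathbf Z^A$ by replacing its first $\ell$ coordinates with new independent observations $Z_1^{**},\cdots,Z_\ell^{**}$. Then (ii) holds, with $\Lambda$ the average of $\Lambda_x$ over the lower corners $x$.

Put $S=\sum_{i\le\ell}\{\psi(Z_i^{**})-\psi(Z_i)\}$. By (ii), the representation in (A1) holds with probability tending to one for both $\tilde{\mathbf Z}$ and $\mathbf Z^A$, and $R_n(\tilde{\mathbf Z})-R_n(\mathbf Z^A)=o_p(1)$. Hence

$$n\hat\beta(\tilde{\mathbf Z})=n\hat\beta(\mathbf Z)+\xi+w(\xi)+S-D+o_p(1). \tag{3.4}$$

Let $\zeta\sim N(0,s^2I_d)$ be independent of everything else. We compare the following vectors, each taken jointly with $\mathcal H$:

$$\begin{aligned}
\Xi_0&=n\hat\beta(\tilde{\mathbf Z}), & \Xi_1&=\Xi_0+\zeta,\\
\Xi_2&=n\hat\beta(\mathbf Z)+\xi+w(\xi)+S+\zeta, & \Xi_3&=n\hat\beta(\mathbf Z)+\xi+S+\zeta,\\
\Xi_4&=n\hat\beta(\mathbf Z)+\xi.
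\end{aligned}$$

Let $\delta_j$ be the total variation distance between $(\mathcal H,\Xi_{j-1})$ and $(\mathcal H,\Xi_j)$.

Given $(\mathcal H,\xi)$, the law of $\Xi_0$ is $\nu_{n\ell}$ evaluated at the last $n-\ell$ coordinates of $\mathbf Z^A$. By (ii) and the Cauchy–Schwarz inequality,

$$\delta_1\le C\{E\,d_{TV}(\nu_{n\ell},\nu_{n\ell}^{\zeta})\}^{1/2}.$$

By (A2), Fatou's lemma and dominated convergence, $\limsup_n\delta_1\to0$ as $\ell\to\infty$ for fixed $s$.

Conditioning on everything except $\zeta$ and using (3.4), we get

$$\delta_2\le E\min\{1,\|D+o_p(1)\|/s\}\le CL/s+o(1).$$

Conditioning on $(\mathcal H,Z_1^{**},\cdots,Z_\ell^{**},\zeta)$, we get $\delta_3\le CL^{-1/4}$ from (3.3), and

$$\delta_4\le E\min\{1,C\|S+\zeta\|/N\}\to0.$$

Choosing $L$, $s$ and $\ell$ in this order makes $\limsup_n\sum_j\delta_j<\delta$. Finally, $\mathcal G$ is a function of $\mathcal H$, and $d_{TV}(\xi/\sqrt n,\eta U)\to0$. This proves (iii). □

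*Proof of Theorem 2.1.* Apply Lemma 3.4 and write

$$\tilde u=\sqrt n(\hat\beta(\tilde{\mathbf Z})-\beta),\qquad u^*=G_n+\eta U,\qquad T_n[\mathbf z,u]=T_n(\mathbf z,\beta+u/\sqrt n).$$

(i) With probability tending to one, $n\notin I$, and then $\tilde Z_n=Z_n$. Hence $(Z_n,G_n)$ is within $\eta+\delta+o(1)$ of $(Z_n,u^*)$ in total variation. Now $G_n=n^{-1/2}\sum_{i<n}\psi(Z_i)+o_p(1)$, and convolution with a density turns weak convergence into total variation convergence. So the law of $(Z_n,u^*)$ converges in total variation to the product of $P$ and the law of $G+\eta U$. Let $\eta,\delta\to0$ and use symmetry.

(ii) Let $\phi$ be 1-Lipschitz with values in $[0,1]$, and fix $\gamma\in(0,1)$. Choose $H$ so that $\limsup_nP(\|u^*\|>H)\le\gamma$ for all $\eta\le1$. Take any $\eta\le\gamma$ small enough for (A4), and take $\delta=\gamma$. By Lemma 3.4(ii) and (A3),

$$\big|E\phi(T_n[\mathbf Z,G_n],G_n)-E\phi(T_n[\tilde{\mathbf Z},\tilde u],\tilde u)\big|\le\eta,\qquad T_n[\tilde{\mathbf Z},\tilde u]-T_n[\mathbf Z^A,\tilde u]=o_p(1).$$

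Let $\Delta_n(u)=\max_{B\subset I}\|T_n[\mathbf Z^B,u]-T_n[\mathbf Z,u]\|$, which is a function of $\mathcal G$ and $u$. The set $I$ is independent of the data, and $P(|I|>\eta\sqrt n)\to0$. By symmetry and (A4), $P(\Delta_n(u)>\gamma)\to0$ for each $\|u\|\le H$.

Let $k_\eta$ be the density of $\eta U$. Given $\mathcal G$, the vector $u^*$ has the bounded density $k_\eta(\cdot-G_n)$. Lemma 3.4(iii) therefore gives

$$P(\Delta_n(\tilde u)>\gamma)\le\gamma+P(\|u^*\|>H)+\|k_\eta\|_\infty\int_{\|u\|\le H}P(\Delta_n(u)>\gamma)\,du\le2\gamma+o(1).$$

Since $A\subset I$, we may replace $T_n[\mathbf Z^A,\tilde u]$ by $T_n[\mathbf Z,\tilde u]$ inside $E\phi$ at a cost of $3\gamma+o(1)$. A second use of Lemma 3.4(iii) replaces $\tilde u$ by $u^*$ at a cost of $\gamma$. Finally,

$$E\phi(T_n[\mathbf Z,u^*],u^*)=\int E\big[\phi(T_n[\mathbf Z,u],u)\,k_\eta(u-G_n)\big]du\ \to\ E\phi(\Gamma(G+\eta U),G+\eta U).$$

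Indeed, the integrand is bounded, and it converges for almost every $u$ by (A5) because $G$ has a density. The tails of the integral are uniformly small because $G_n$ is tight. We have shown that

$$\limsup_n\big|E\phi(T_n(\mathbf Z,\hat\beta),G_n)-E\phi(\Gamma(G+\eta U),G+\eta U)\big|\le5\gamma.$$

Let $\eta\to0$, using the continuity of $\Gamma$, and then let $\gamma\to0$. □

### 3.3 Estimating Equations

Let $Z=(V,W)$ be as in Section 2.1.2. Let $\mathcal B_n$ be the closed ball about $\beta$ of radius $\rho_n$, where $1/\log n\le\rho_n\to0$.

**Lemma 3.5.** *Let $\psi$ have mean zero and finite variance and be $C^1$ in $v$. Suppose no $e\ne0$ satisfies $e'\partial_v\psi(Z)=0$ a.s. Let $\Psi_n(t)=\Psi_n(\mathbf Z,t)\in\mathbb R^d$ be $C^2$ in $(V_1,\cdots,V_n,t)$, and assume:*

(i) *$\sqrt n\,\Psi_n(\beta)=-n^{-1/2}\sum_i\psi(Z_i)+o_p(1)$;*

(ii) *the event $E_n=\{\sup_{\mathcal B_n}\|\nabla\Psi_n-I_d\|\le\sqrt{\rho_n},\ \|\Psi_n(\beta)\|\le\rho_n/3\}$ has $P(E_n^c)=O(n^{-3/4})$;*

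(iii) *$E\sup_{t\in\mathcal B_n}\|n\{\Psi_n(\mathbf Z^{[1]},t)-\Psi_n(\mathbf Z,t)\}+\psi(Z_1^*)-\psi(Z_1)\|^2\to0$;*

(iv) *for fixed $\ell$ and $M$, when $V_1,\cdots,V_\ell$ are replaced by $v_1,\cdots,v_\ell$, both $n\partial_{v_1}\Psi_n(t)+\partial_v\psi(v_1,W_1)$ and $\partial_{v_1}\nabla\Psi_n(t)$ are $o_p(1)$ uniformly in $t\in\mathcal B_n$ and $\max_i\|v_i\|\le M$.*

*If $\hat\beta$ is a root of $\Psi_n$ in $\mathcal B_n$ with probability tending to one, then (A1) and (A2) hold.*

*Proof.* We begin with (A1), leaving the nonsingularity of $\Sigma$ to the end. For large $n$, on $E_n$ the map $t\mapsto t-\Psi_n(t)$ is a contraction of $\mathcal B_n$ into itself. There is thus a unique root $\beta^\circ$ in $\mathcal B_n$, and $P(\hat\beta=\beta^\circ)\to1$. For $t_1,t_2\in\mathcal B_n$ we also have, on $E_n$,

$$\|t_1-t_2-\{\Psi_n(t_1)-\Psi_n(t_2)\}\|\le2\sqrt{\rho_n}\,\|\Psi_n(t_1)-\Psi_n(t_2)\|. \tag{3.5}$$

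By (i) and (3.5), $R^\circ=n(\beta^\circ-\beta)-\sum_i\psi(Z_i)=o_p(\sqrt n)$. On $E_n$ let $R_n$ be the projection of $R^\circ$ onto the ball of radius $\sqrt n$, and let $R_n=0$ otherwise.

Suppose that both $\mathbf Z$ and $\mathbf Z^{[1]}$ lie in $E_n$. Apply (3.5) with $t_1=\beta^\circ(\mathbf Z^{[1]})$ and $t_2=\beta^\circ(\mathbf Z)$, noting that

$$\Psi_n(\mathbf Z,t_1)-\Psi_n(\mathbf Z,t_2)=\Psi_n(\mathbf Z,t_1)-\Psi_n(\mathbf Z^{[1]},t_1).$$

By (iii), the increment of $R^\circ$ on this event tends to zero in $L_2$, and so does that of $R_n$. On the complementary event the increment of $R_n$ is at most $2\sqrt n$, which contributes $O(n^{5/8-3/4})$ to its moment of order $5/4$. This gives (A1) with $q=5/4$.

For (A2), fix $\ell$, write $\mathbf v=(v_1,\cdots,v_\ell)$, and put

$$F(\mathbf v)=\sum_{i\le\ell}\psi(v_i,W_i),\qquad b_n=n\beta+\sum_{i>\ell}\psi(Z_i)+R_n(\mathbf Z^{[\ell]}).$$

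The vector $b_n$ does not involve $Z_1,\cdots,Z_\ell$. Let $\beta^\circ(\mathbf v)$ be the unique root in $\mathcal B_n$ after substituting $\mathbf v$, or $\beta$ if there is no unique root. Put $F_n(\mathbf v)=n\beta^\circ(\mathbf v)-b_n$.

On the event $\max_{i\le\ell}\|V_i\|\le M$, integrate (iv) in each coordinate, starting from the observed value $\mathbf V$. Together with (ii), this shows that, uniformly over $\max_i\|v_i\|\le M$,

$$\sup_{\mathcal B_n}\|\nabla\Psi_n-I_d\|=o_p(1),\qquad \|\Psi_n(\beta)\|\le\rho_n/3+O_p(n^{-1}).$$

Outside an event of vanishing probability, the root is therefore unique and interior for all such $\mathbf v$. The implicit function theorem and (iv) give $DF_n-DF=o_p(1)$ uniformly, and (A1) gives $F_n(\mathbf V)-F(\mathbf V)=o_p(1)$. As $M$ is arbitrary, $F_n\to F$ in $C^1$ on every ball, in probability.

Apply Lemma 3.2 along almost surely convergent subsequences, conditionally on all variables except $\mathbf V$. Then average over $W_1,\cdots,W_\ell$. If $\mu_\ell$ denotes the law of $\sum_{i\le\ell}\psi(Z_i)$, we obtain

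$$\limsup_nE\,d_{TV}(\nu_{n\ell}^{-b_n},\mu_\ell)\le P\big(\mathrm{rank}\,DF(\mathbf V)<d\big). \tag{3.6}$$

For any proper subspace, the range of $\partial_v\psi(Z)$ leaves that subspace with positive probability. The ranges of the i.i.d. matrices $\partial_v\psi(Z_i)$ therefore eventually span $\mathbb R^d$ a.s., and the right side of (3.6) tends to zero as $\ell\to\infty$. By Lemma 3.2, some $\mu_\ell$ has a nonzero absolutely continuous component. In particular $\Sigma$ is nonsingular.

Prokhorov's theorem states that, for i.i.d. vectors with finite variance, this last property implies the central limit theorem in total variation (see Bally and Caramellino 2016). Hence $d_{TV}(\mu_\ell,N(0,\ell\Sigma))\to0$, and so $d_{TV}(\mu_\ell,\mu_\ell^v)\to0$ for every fixed $v$. With (3.6), this proves (A2). □

*Proof of Proposition 2.3.* Let $H=E\nabla\varphi(Z,\beta)$, $\Psi_n(t)=H^{-1}n^{-1}\sum_i\varphi(Z_i,t)$ and $\psi=-H^{-1}\varphi(\cdot,\beta)$. Let $\rho_n\to0$ slowly enough that $P(\hat\beta\in\mathcal B_n)\to1$. Condition (i) is an identity. Condition (ii) follows from Chebyshev's inequality, applied to $\Psi_n(\beta)$, to $\nabla\Psi_n(\beta)$ and to the average of the envelope of $\nabla^2\varphi$; the exceptional probability is $O(n^{-1}\log^2n)$. Condition (iii) follows from the mean value theorem, and (iv) from continuity of the derivatives. □

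### 3.4 Decomposition of $\hat\sigma^2(\alpha)$

Call $r+1$ consecutive observations in the ordering a *window*. Let $\mathsf D_iY=\sum_kd_kY_{(i+k)}$, and define $\mathsf D_im$ and $\mathsf D_i\epsilon$ in the same way. Let $w_{ij}(\alpha)=2c_k$ if the ranks of observations $i$ and $j$ differ by $k\in\{1,\cdots,r\}$, and let $w_{ij}(\alpha)=0$ otherwise.

**Lemma 3.6.** *Let (B1) hold, and let $\alpha_n=\theta+O(n^{-1/2})$ be deterministic unit vectors.*

(i) *We have*

$$\sqrt n(\hat\sigma^2(\alpha_n)-\sigma^2)=n^{-1/2}\sum_i(\epsilon_i^2-\sigma^2)+n^{-1/2}\sum_{i<j}w_{ij}(\alpha_n)\epsilon_i\epsilon_j+o_p(1).$$

(ii) *For each $\eta>0$, with probability tending to one, passing from $\mathbf Z$ to any $\mathbf Z^A$ with $A\subset[\eta\sqrt n]$ changes $\sqrt n\,\hat\sigma^2(\alpha_n)$ by at most $C\eta$. Here $C$ depends only on $r$ and $\sigma^2$.*

(iii) *For fixed $\ell$ and $M$, passing from $\mathbf Z$ to $\mathbf Z^{[\ell]}$ changes $\sqrt n\,\hat\sigma^2(\alpha)$ by $o_p(1)$, uniformly in $\|\alpha-\theta\|\le M/\sqrt n$.*

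(iv) *$M_n(\alpha_n)\xrightarrow{P}E\epsilon^4+3\sigma^4$, and the replacements in (ii) and (iii) change $M_n$ by $o_p(1)$, with the same uniformity.*

*Proof.* Since $g$ is Lipschitz,

$$|m(x_1)-m(x_2)|\le C|\alpha'(x_1-x_2)|+C\|\alpha-\theta\|(\|x_1\|+\|x_2\|).$$

The squared gaps between successive index values sum to at most the squared range. The range is $o_p(n^{1/4})$ because $E\|X\|^4<\infty$. Using $\sum d_k=0$, we get

$$\sum_i(\mathsf D_im)^2\le C\sum_i\{m(X_{(i+1)})-m(X_{(i)})\}^2=o_p(\sqrt n), \tag{3.7}$$

uniformly in $\|\alpha-\theta\|\le M/\sqrt n$ and over all samples formed from $Z_1,Z_1^*,\cdots,Z_n,Z_n^*$.

(i) The ordering by $\alpha_n$ a.s. has no ties, so it depends only on the covariates. Given these, $\sum_i\mathsf D_im\,\mathsf D_i\epsilon$ has mean zero and variance at most $C\sum_i(\mathsf D_im)^2$. Also,

$$\sum_i(\mathsf D_i\epsilon)^2=\sum_i\epsilon_i^2+\sum_{i<j}w_{ij}(\alpha_n)\epsilon_i\epsilon_j+O_p(1),$$

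where the remainder comes from the two ends of the ordering. The claim follows from (3.7).

(ii) Let $k=\lfloor\eta\sqrt n\rfloor$. Call $Z_{k+1},\cdots,Z_n$ the reduced sample, and call $Z_i,Z_i^*$ with $i\le k$ the candidates. Let $\mathcal N$ consist of the candidates and of the $r$ reduced observations on either side of each candidate. This set is determined by the covariates and has at most $2(2r+1)k$ elements.

Any window that belongs to just one of $\mathbf Z^A$ and the reduced sample lies in $\mathcal N$, and each observation lies in at most $r+1$ windows of a sample. By (3.7), the change in $\sum_i(\mathsf D_iY)^2$ is at most

$$C\sum_{\mathcal N}\epsilon^2+o_p(\sqrt n),$$

simultaneously for all $A\subset[k]$. Conditionally on the covariates, Chebyshev's inequality gives $\sum_{\mathcal N}\epsilon^2=\sigma^2|\mathcal N|+O_p(\sqrt k)$.

(iii) For any $\alpha$, at most $C\ell$ windows change. By (3.7), their total contribution is at most $C\ell\max\epsilon^2+o_p(\sqrt n)$, where the maximum is over both samples. This is $o_p(\sqrt n)$ because $E\epsilon^4<\infty$.

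(iv) By (3.7), the fourth powers of the successive differences of $m$ sum to $o_p(n)$. By Minkowski's inequality we may replace $Y$ by $\epsilon$ in $M_n(\alpha_n)$. Expand the fourth power. Given the covariates, the mixed products are 1-dependent along the ordering and have bounded moments of order $4/3$, so they obey the weak law of large numbers. The limit is $E\epsilon^4+3\sigma^4$. The arguments for (ii) and (iii) apply with fourth powers, since $\sum_{\mathcal N}\epsilon^4=O_p(\sqrt n)$ and $\max\epsilon^4=o_p(n)$. □

*Proof of Theorem 2.4.* Take $T_n(\mathbf Z,t)=\sqrt n\{\hat\sigma^2(a(t))-\sigma^2\}$. Lemma 3.6(ii) and (iii) give (A4) and (A3). By Lemma 3.6(i), Lemma 3.3 and the Cramér–Wold device, (A5) holds with $\Gamma(u)=N_0+N_1$ for all $u$. Here $(N_0,G)$ is centered normal with the covariance of $(\epsilon^2,\psi(Z))$, and $N_1\sim N(0,\kappa\sigma^4)$ is independent of it. Theorem 2.1 gives the limit law. Applying the same theorem to $M_n(a(t))$, with Lemma 3.6(iv), gives the consistency claim. □

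*Proof of Theorem 2.6.* Fix an integer $J$ and a unit vector $e\perp\theta$. Put $s_n=\min(\lambda_n,n)^{1/2}$ and

$$a_j(t)=a(t)+js_ne/n,\qquad j=1,\cdots,J.$$

Normalizing these vectors does not affect their orderings.

Fix $t=\beta+u/\sqrt n$ and $j\ne k$. We claim that only $o_p(n)$ pairs are within $r$ ranks of each other under both $a_j(t)$ and $a_k(t)$. The range of each index is bounded, so at most $Cn/M$ such pairs have index distance larger than $M/n$ in either ordering. Every remaining pair $(i,l)$ satisfies

$$|a_j(t)'(X_i-X_l)|\le M/n,\qquad |e'(X_i-X_l)|\le2M/s_n.$$

These two projections have a uniformly bounded joint density, so the expected number of such pairs is at most $CnM^2/s_n$. The claim follows on letting $n\to\infty$ and then $M\to\infty$.

Consequently the weight matrices of different orderings are asymptotically orthogonal. Lemmas 3.3 and 3.6 verify (A3)–(A5) for the vector of the $J$ statistics, and Theorem 2.1 gives

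$$\Big(\sqrt n\{\hat\sigma^2(a_j(\hat\beta))-\sigma^2\}\Big)_{j\le J}\xrightarrow{\mathcal D}(N_0+N_j)_{j\le J},$$

where $N_1,\cdots,N_J$ are i.i.d. $N(0,\kappa\sigma^4)$ and independent of $N_0$. For large $n$ all $J$ normalized directions are within $\lambda_n/n$ of $\hat\theta$. Since $\min_{j\le J}N_j\to-\infty$ in probability as $J\to\infty$, the result follows. □

### 3.5 Decomposition of $b(\alpha)$

Parametrize $\alpha=a(t)=(\sqrt{1-\|t\|^2},t')'$ and let $a(\beta)=\theta$. The derivative $\mathsf J$ of $a$ at $\beta$ is injective with range $\theta^\perp$. Let $U_0(t)$ and $U_1(t)$ be the U-statistics with kernels

$$k_0(z_1,z_2;t)=\omega(x_1)\omega(x_2)h^{-1}K\big(\alpha'(x_1-x_2)/h\big),\qquad k_1=\{\tfrac12(y_1-y_2)^2-\sigma^2\}k_0.$$

Then $b=\sigma^2+U_1/U_0$. For a function $F$ on $\mathbb R^p$, let $\langle F\rangle_{\alpha,s}$ be the integral of $F\omega f$ over the hyperplane $\{x:\alpha'x=s\}$. Define

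$$\pi_0(z,t)=\omega(x)\langle1\rangle_{\alpha,\alpha'x},\qquad \pi_1(z,t)=\tfrac12\omega(x)\big\langle(y-m(\cdot))^2-\sigma^2\big\rangle_{\alpha,\alpha'x},$$

and put

$$u_j(t)=E\pi_j(Z,t),\qquad A_j(z,t)=\frac1{n-1}\sum_{l=2}^nk_j(z,Z_l;t).$$

Both $A_j$ and $\pi_j$ are polynomials in $y$ of degree at most two.

**Lemma 3.7.** *Let (B1) and (B3) hold. There is $c>0$ such that the following hold for $j=0,1$, with suprema over a fixed small neighborhood of $\beta$.*

(i) *For $i=0,1,2$, $\sup_t\|\nabla^iU_j-\nabla^iu_j\|=O(n^{-c})$ in every $L_s$.*

(ii) *For $i=0,1$, at $t=\beta$,*

$$\nabla^iU_j-\nabla^iu_j=\frac2n\sum_l\{\nabla^i\pi_j(Z_l,\beta)-\nabla^iu_j\}+o_p(n^{-1/2}).$$

(iii) *For $i=0,1$, the supremum over $t$ of each coefficient of the polynomial $\nabla^i(A_j-\pi_j)$ at $x=X_1$ is $O(n^{-c})$ in every $L_s$.*

*Proof.* The expectation $Ek_j(z,Z_2;t)$ is obtained from $\pi_j(z,t)$ by replacing $\alpha'x$ with $\alpha'x+hv$ and integrating against $K(v)\,dv$. The hyperplane integrals of $1$, $m$ and $m^2$ have bounded derivatives up to order four in $(t,s)$. By symmetry of $K$, uniformly in $t$,

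$$\nabla^iEk_j(z,Z_2;t)=\nabla^i\pi_j(z,t)+O(h^2)\,\omega(x)(1+y^2),\qquad i\le2.$$

In the Hoeffding decomposition of $\nabla^iU_j$ at a fixed $t$, the bias is thus $O(h^2)$ and the linear part is $O(n^{-1/2})$ in $L_s$. By two applications of Burkholder's inequality, the degenerate part has $L_s$ norm at most

$$C_sn^{-1}\|\nabla^ik_j\|_s=O(n^{-1}h^{-3}).$$

All three bounds are negative powers of $n$, with exponents free of $s$. The Lipschitz constants in $t$ have $L_s$ norms bounded by a fixed power of $n$. A net of polynomial size and a sufficiently large $s$ therefore give (i).

For $i\le1$ we have $E\|\nabla^ik_j\|^2=O(h^{-3})$. The degenerate part then has variance $O(n^{-2}h^{-3})=o(n^{-1})$, and $h^2=o(n^{-1/2})$. This proves (ii).

Given $X_1$, each coefficient of $\nabla^iA_j$ is an i.i.d. average. For $i\le1$ its terms have $s$th absolute moments $O(h^{1-2s})$. By Rosenthal's inequality, its $L_s$ distance from the corresponding coefficient of $\nabla^i\pi_j$ is $O(h^2+(nh^3)^{-1/2})$. The same net argument proves (iii). □

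*Proof of Theorem 2.5.* By (B3) there is a ball $B_0$ on which $\omega f>0$ and $g^{(1)}(\theta'x)\ne0$. Regarded as functions of $\alpha$, both $u_0$ and $u_1$ are continuous on the sphere, $u_0>0$, and

$$u_1=\tfrac12E\Big[\omega(X)\big\langle(m(X)-m(\cdot))^2\big\rangle_{\alpha,\alpha'X}\Big]\ge0.$$

This vanishes at $\alpha=\theta$. If it vanishes at $\alpha$, then $m$ is constant on the sections of $B_0$ orthogonal to $\alpha$, which forces $\alpha=\pm\theta$. The proof of Lemma 3.7(i) with $i=0$ applies in each of finitely many charts covering the sphere. So $b$ converges uniformly in probability to $\sigma^2+u_1/u_0$. As $\theta_1>0$, the minimizer $\tilde\theta$ is consistent.

When $\alpha'(x_1-x_2)=0$ and both points lie in the support of $\omega$,

$$m(x_1)-m(x_2)=-g^{(1)}(\theta'x_1)(\alpha-\theta)'(x_1-x_2)+O(\|\alpha-\theta\|^2). \tag{3.8}$$

Thus $u_1(\beta)=0$, $\nabla u_1(\beta)=0$, and for $e\ne0$,

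$$e'\nabla^2u_1(\beta)e=E\Big[\omega(X)g^{(1)}(\theta'X)^2\big\langle\{(\mathsf Je)'(X-\cdot)\}^2\big\rangle_{\theta,\theta'X}\Big]>0.$$

Put $H=u_0(\beta)\nabla^2u_1(\beta)$ and

$$\Psi_n=H^{-1}(U_0\nabla U_1-U_1\nabla U_0),\qquad \psi(z)=-2H^{-1}\{u_0(\beta)\nabla\pi_1(z,\beta)-\pi_1(z,\beta)\nabla u_0(\beta)\}.$$

The function $\psi$ has mean zero and finite variance. Write $\tilde\theta=a(\hat\beta)$. If $\rho_n\to0$ slowly enough, $\hat\beta$ is a root of $\Psi_n$ in $\mathcal B_n$ with probability tending to one. We verify Lemma 3.5 with $V=Y$ and $W=X$.

Its conditions (i) and (ii) follow from Lemma 3.7(i) and (ii), the identities $u_1(\beta)=0$ and $\nabla u_1(\beta)=0$, and Markov's inequality with a high moment.

For its condition (iii), replacing $Z_1$ by $Z_1^*$ changes $n\nabla^iU_j$ by exactly

$$2\{\nabla^iA_j(Z_1^*,t)-\nabla^iA_j(Z_1,t)\}.$$

Insert this in the two products defining $\Psi_n$. Lemma 3.7(i), Lemma 3.7(iii) and Hölder's inequality show that the change in $n\Psi_n$ converges to $\psi(Z_1)-\psi(Z_1^*)$ in $L_2$, uniformly on $\mathcal B_n$.

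For its condition (iv), note that $n\partial_{y_1}\nabla^iU_j=2\partial_y\nabla^iA_j(z_1,t)$. Substituting bounded values for $\ell$ responses changes $\nabla^iU_j$, and the coefficients of $\nabla^iA_j$, by $O_p(n^{-1}h^{-3})=o_p(1)$ uniformly, for $i\le2$. The derivatives $\partial_{y_1}\nabla^iU_j$ obey the same bound. These facts and Lemma 3.7 give (iv).

It remains to check the nondegeneracy of $\partial_y\psi$. We have

$$\partial_y\pi_1=\omega(x)\big\{\epsilon\langle1\rangle_{\alpha,\alpha'x}+\langle m(x)-m(\cdot)\rangle_{\alpha,\alpha'x}\big\},$$

so (3.8) yields

$$E(H\partial_y\psi\mid X=x)=2u_0(\beta)\,\omega(x)\,g^{(1)}(\theta'x)\,\mathsf J'\langle x-\cdot\rangle_{\theta,\theta'x}.$$

If $e'H\partial_y\psi=0$ a.s., then $(\mathsf Je)'x$ is almost everywhere a function of $\theta'x$ on $B_0$. Since $\mathsf Je\perp\theta$, this forces $\mathsf Je=0$ and hence $e=0$. Lemma 3.5 now gives (A1) and (A2). □
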